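\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\allowdisplaybreaks[4]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\Sn}{\mathbb{S}_n}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Nb}{\mathcal{N}_{[\,]}}
\newcommand{\eb}{e^{[\,]}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\fh}{\widehat{f}_n}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
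\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}

\begin{document}

\title[An $L_p$ entropy threshold for global ERMs]{A sharp $L_p$ entropy threshold for the rate optimality of global empirical risk minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a bounded class with $L_2$ entropy of order $\eps^{-2\alpha}$, $\alpha>1$, classical arguments place the rate of uniform convergence of the empirical measure, and the risk of least squares, between the minimax rate $n^{-1/(1+\alpha)}$ and the slower rate $n^{-1/(2\alpha)}$. Han proved a maximal inequality under $L_p$ bracketing and deduced that the minimax rate is attained when the $L_1$ entropy scales like that of a class of sets.

We improve Han's inequality by a power of $n$ for every $1<p<2$ and $\alpha>1$. The new bound is optimal for all $\alpha>0$ and $1\le p\le2$, logarithmic factors included. It shows that set-like entropy in one norm $L_p$ with $p<1+1/\alpha$ already makes least squares rate optimal. We then prove a converse. Every symmetric convex non-Donsker class with polynomial entropy has an arbitrarily small convex perturbation on which the worst-case risk of least squares has the order of the global Gaussian complexity. Rate optimality can survive such perturbations only if the metric entropy is set-like in every $L_p$ with $p>1+1/\alpha$. Finally, for a bounded non-Donsker class whose covering and bracketing entropies in $L_p$ have a common exponent $\gamma(p)$, the rate of uniform convergence is $n^{-1/\gamma(p_*)+o(1)}$, where $1/p_*+1/\gamma(p_*)=1$.
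\end{abstract}

\maketitle

\section{Introduction}

\subsection{Overview}

Consider the regression model
\begin{equation}\label{eq:model}
Y_i=f_0(X_i)+\xi_i,\qquad i=1,\dots,n,
\end{equation}
with i.i.d.\ covariates of law $P$, standard Gaussian errors independent of the covariates, and $f_0$ in a known class $\cF$ of functions bounded by $1$. Suppose that the covering and bracketing entropies of $\cF$ in $L_2(P)$ have order $\eps^{-2\alpha}$. The minimax risk in squared $L_2(P)$ loss then has order $n^{-1/(1+\alpha)}$ \cite{YB99}. The least squares estimator (LSE), the basic example of a global empirical risk minimizer (ERM), attains this rate when $\alpha<1$. In the non-Donsker regime $\alpha>1$, the general upper bound for its risk is governed by the empirical process, about which the $L_2$ entropy says only that
\begin{equation}\label{eq:gap}
n^{-1/(1+\alpha)}\lesssim \E\sup_{f\in\cF}|(\Pn-P)f|\lesssim n^{-1/(2\alpha)}.
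\end{equation}
Birg\'e and Massart \cite{BM93} modified a H\"older class so that the LSE converges at essentially the slower of these rates.

Han \cite{Han21} identified a family of classes for which the faster rate is correct. In the normalization used here, his hypothesis is
\begin{equation}\label{eq:Bp}
\log\Nb(\eps,\cF,L_p(P))\le L\eps^{-p\alpha}\qquad\text{for all }\eps>0.
\end{equation}
This is the way in which the entropy of a class of sets depends on $p$. For a general bounded class, the condition becomes weaker as $p$ increases from $1$ to $2$. When $\alpha>1$, the main theorem of \cite{Han21} (Theorem 2.1 there) turns \eqref{eq:Bp} into
\begin{equation}\label{eq:han}
\E\sup_{f\in\cF}|(\Pn-P)f|\lesssim n^{-1/\{2+p(\alpha-1)\}}.
\end{equation}
The right side moves continuously between the two ends of \eqref{eq:gap}, and it equals the minimax rate only at $p=1$. This is what singles out $L_1$ entropy and set structures in that paper.

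We show that \eqref{eq:han} is not sharp for any $1<p<2$, and that the distinguished exponent is
\[
p_\alpha\equiv1+1/\alpha .
\]
There are three main conclusions.

\emph{The optimal maximal inequality.} Under \eqref{eq:Bp} with $\alpha>1$,
\begin{equation}\label{eq:new}
\E\sup_{f\in\cF}|(\Pn-P)f|\lesssim
\begin{cases}
n^{-1/(1+\alpha)},&1\le p<p_\alpha,\\
n^{-1/(1+\alpha)}\log(en),&p=p_\alpha,\\
n^{-1/(p\alpha)},&p_\alpha<p\le2,
\end{cases}
\end{equation}
and each line is attained. Theorem \ref{thm:main} gives the localized version for all $\alpha>0$, including the case $\alpha=1$ that \cite[Theorem 2.1]{Han21} excludes. It follows that the LSE has risk $O(n^{-1/(1+\alpha)})$ as soon as \eqref{eq:Bp} holds for some $p<p_\alpha$ (Theorem \ref{thm:lse}).

\emph{The position of a given class in \eqref{eq:gap}.} Suppose that the covering and bracketing entropies in $L_p(P)$ are both $\eps^{-\gamma(p)+o(1)}$ for $1\le p\le2$, with $\gamma(2)>2$. Theorem \ref{thm:exact} shows that
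\[
\E\sup_{f\in\cF}|(\Pn-P)f|=n^{-1/\gamma(p_*)+o(1)},\qquad\text{where}\quad\frac1{p_*}+\frac1{\gamma(p_*)}=1.
\]
Classes of sets have $\gamma(p)=p\alpha$ and H\"older classes have $\gamma(p)=2\alpha$. They give the two ends of \eqref{eq:gap}.

\emph{A converse for least squares.} Let $\cF$ be convex and symmetric, with $\alpha>1$. For every $\eta\in(0,1)$ we construct a convex symmetric class $\cG$, independent of $n$, such that $(1-\eta)\cF\subset\cG\subset\cF$ and the worst-case risk of the LSE over $\cG$ has the order of the global Gaussian complexity of $\cF$ (Theorem \ref{thm:perturb}). An example of Birg\'e--Massart type can therefore be found next to every such class whose empirical process is larger than the left side of \eqref{eq:gap}. Call the LSE stably rate optimal if small perturbations of this kind do not destroy its optimality. Then \eqref{eq:Bp} for one $p<p_\alpha$ is sufficient for stable optimality, and its covering version for all $p>p_\alpha$ is necessary (Corollary \ref{cor:iff}).

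\subsection{Related works}

Bounds for non-Donsker classes of sets go back to Dudley \cite{Dud82}. Kur, Dagan and Rakhlin \cite{KDR19} obtained the $L_1$ bracketing bound for sets independently of \cite{Han21}, and applied it to level sets. Deb and Mukherjee \cite{DM24} treat dependent data. Ding, Li and Xue \cite[Theorem 3.1]{DLX25} allow unbounded classes and empirical $L_p$ entropies, with an entropy integral of the same form as the one behind \eqref{eq:han}. We have not found the threshold $p_\alpha$, or the three conclusions above, in earlier work.

Several of our tools are classical. The upper bounds use Ossiander's chaining with adaptive truncation \cite{Oss87}, as does \cite{Han21}. The gain comes from measuring the brackets at each level in a different Orlicz norm, of the type used by Lata\l a \cite{Lat97} for moments of sums. The lower bounds rest on Talagrand's minoration for Rademacher processes. The lower bound in Theorem \ref{thm:twosided} can also be deduced from the much deeper decomposition theorem for empirical processes in \cite{Tal21}; we include a short direct proof. The pairing of $L_p$ entropy with the conjugate exponent is familiar from the work of Marcus and Pisier \cite{MP84} on stable processes, and bracketing conditions for stable limits were studied in \cite{AGZ88}.

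In the Gaussian sequence model, Chatterjee \cite{Cha14} expressed the risk of the LSE through local Gaussian widths, and Prasadan and Neykov \cite{PN24} characterized its optimality by a Lipschitz property of those widths. General lower bounds for the LSE appear in \cite{KRG20,KR21}, and Wang \cite{Wan26} finds exact rates in convex and Lipschitz regression. The last step in the proof of Theorem \ref{thm:perturb} uses an idea from this line of work: the LSE leaves $f_0$ if it can fit more noise elsewhere. What we add is a construction that produces this situation near an arbitrary symmetric convex class, from entropy assumptions alone.

\subsection{Organization}

Section \ref{sec:ep} contains the results on empirical processes, and Section \ref{sec:erm} their statistical consequences. Sections \ref{sec:proof-ep} and \ref{sec:proof-erm} contain the proofs. The known inequalities that we use are stated in the Appendix.

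\subsection{Notation}

We write $L_p=L_p(P)$, with norm $\|\cdot\|_p$, and $\langle\cdot,\cdot\rangle$ for the inner product of $L_2$. The set $L_\infty(1)$ consists of the measurable functions bounded by $1$ everywhere, and $\cF(\sigma)\equiv\{f\in\cF:\|f\|_2\le\sigma\}$. The numbers $\cN(\eps,\cF,\|\cdot\|)$ and $\Nb(\eps,\cF,\|\cdot\|)$ count the closed balls of radius $\eps$, and the brackets $[\ell,u]$ of width $\|u-\ell\|\le\eps$, that are needed to cover $\cF$. Implicit constants and the letters $c,C$ may depend on the exponents and constants in the hypotheses, but not on $n$ or $\sigma$.

\section{Empirical processes under $L_p$ entropy conditions}\label{sec:ep}

\subsection{Setup and assumptions}

Let $X_1,X_2,\dots$ be i.i.d.\ with law $P$, let $\Pn$ be the empirical measure, and let $\Gn\equiv\sqrt n(\Pn-P)$. The class $\cF$ is always assumed pointwise measurable: its members are pointwise limits of sequences from a fixed countable subclass. With independent Rademacher signs $\eps_i$, put
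\[
\Sn f\equiv\frac1n\sum_{i=1}^n\eps_if(X_i),\qquad R_n(\cF)\equiv\E\sup_{f,g\in\cF}\Sn(f-g)=2\,\E\sup_{f\in\cF}\Sn f.
\]
If $\cF=\cF(\sigma)$, the symmetrization inequalities give
\begin{equation}\label{eq:sym}
\tfrac14\sqrt n\,R_n(\cF)-\tfrac12\sigma\le\E\sup_{f\in\cF}|\Gn f|\le2\sqrt n\,R_n(\cF)+2\sigma.
\end{equation}
So $R_n(\cF)$ and $\E\sup_{\cF}|(\Pn-P)f|$ are interchangeable at rates slower than $n^{-1/2}$.

\begin{assumption}
Fix $\alpha>0$ and $L\ge1$.
\begin{itemize}
\item[(B$_p$)] $\log\Nb(\eps,\cF,L_p)\le L\eps^{-p\alpha}$ for all $\eps>0$.
\item[(C)] $\log\cN(\eps,\cF,L_2)\ge L^{-1}\eps^{-2\alpha}$ for $0<\eps\le1/L$.
\end{itemize}
\end{assumption}

Throughout, $p_\alpha=1+1/\alpha$ and $\sigma_n^2\equiv n^{-1/(1+\alpha)}$.

\subsection{Upper and lower bounds}

For $\alpha>0$, $1\le p\le2$ and $\sigma_n\le\sigma\le1$, define
\[
\Phi_n(\sigma)\equiv
\begin{cases}
\sigma^{1-\alpha},&\alpha<1,\\
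\log(en\sigma^4),&\alpha=1,\ p<2,\\
n^{\frac{\alpha-1}{2(\alpha+1)}},&\alpha>1,\ p<p_\alpha,\\
n^{\frac{\alpha-1}{2(\alpha+1)}}\log(en),&\alpha\ge1,\ p=p_\alpha,\\
n^{\frac12-\frac1{p\alpha}},&\alpha>1,\ p>p_\alpha.
\end{cases}
\]

\begin{theorem}\label{thm:main}
Let $\alpha>0$, $1\le p\le2$, $n\ge1$ and $\sigma_n\le\sigma\le1$.
\begin{enumerate}
\item If $\cF\subset L_\infty(1)$ satisfies \textup{(B$_p$)}, then
\[
\E\sup_{f\in\cF(\sigma)}|\Gn f|\lesssim\Phi_n(\sigma).
\]
\item Let $P$ be uniform on $[0,1]$. There is a convex symmetric class $\cF=\cF(\sigma)\subset L_\infty(1)$, depending on $n$ and $\sigma$, which satisfies \textup{(B$_p$)} with $L=1$ and has $\E\sup_{f\in\cF}|\Gn f|\gtrsim\Phi_n(\sigma)$.
\item If $\cF\subset L_\infty(1)$ and $\log\cN(\eps/2,\cF(\eps),L_2)\ge L^{-1}\eps^{-2\alpha}$ for $0<\eps\le1/L$, then for $n\ge n_0(\alpha,L)$,
\[
\E\sup_{f\in\cF(\sigma)}|\Gn f|\gtrsim\max\big\{\sigma^{1-\alpha},\,n^{\frac{\alpha-1}{2(\alpha+1)}}\big\}.
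\]
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison with {\cite[Theorem 2.1]{Han21}}]
For $\alpha>1$ and $1<p<2$ we have $2+p(\alpha-1)>\max\{1+\alpha,p\alpha\}$, so part (1) improves \eqref{eq:han} by a power of $n$. For $\alpha>1$, upper and lower bounds now match under (B$_p$) for any $p<p_\alpha$, where \cite{Han21} requires (B$_1$). Part (3) is the lower bound of \cite{Han21} without its assumption of an upper entropy bound. For sets with $\alpha=1$, \cite[Remark 2.4]{Han21} gives the upper bound $\log n$. The sharp bound $\log(en\sigma^4)$ equals $1$ at $\sigma=\sigma_n$, and this removes the logarithm from the risk of the LSE.
\end{remark}

Theorem \ref{thm:main} comes from a pair of bounds that need neither boundedness nor polynomial entropy. Let $\psi(x)\equiv x^2/(1+|x|)$, and for $t>0$ define the Orlicz norm
\[
\|f\|_{(t)}\equiv\inf\{u>0:P\psi(tf/u)\le t\}.
\]
For real $m\ge0$, let $e_m(\cF,\|\cdot\|)$ be the infimum of the $\eps$ for which $\cF$ has a partition into at most $\exp(m)$ cells of diameter at most $\eps$. Let $\eb_m(\cF,\|\cdot\|)$ be the infimum of the $\eps$ with $\log\Nb(\eps,\cF,\|\cdot\|)\le m$. Note that $\log\cN(\eps)\le m$ implies $e_m\le2\eps$, and that $e_m<\eps$ implies $\log\cN(\eps)\le m$.

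\begin{theorem}\label{thm:twosided}
There are absolute constants $c,C>0$ such that for every $\cF\subset L_1$ and $n\ge1$,
\[
c\sup_{m\ge1}e_m\big(\cF,\|\cdot\|_{(m/n)}\big)\le R_n(\cF)\le C\sum_{k=0}^{\lceil\log_2n\rceil}\eb_{2^k-1}\big(\cF,\|\cdot\|_{(2^k/n)}\big).
\]
\end{theorem}

Using the lower bound at many sample sizes at once gives a converse to the first line of \eqref{eq:new} for each individual class.

\begin{theorem}\label{thm:necessary}
Let $\alpha>1$ and $\cF\subset L_\infty(1)$, and suppose that $R_n(\cF)\le L\sigma_n^2$ for all $n$. Then for $0<\eps\le1/2$,
\[
\log\cN(\eps,\cF,L_p)\lesssim
\begin{cases}
\eps^{-p\alpha},&p_\alpha<p<\infty,\\
\eps^{-p\alpha}\log^{1+\alpha}(1/\eps),&p=p_\alpha.
\end{cases}
\]
\end{theorem}

\subsection{The rate for a given class}

\begin{theorem}\label{thm:exact}
\begin{enumerate}
\item Let $\cF\subset L_\infty(1)$. Suppose that for each $p\in[1,2]$, both $\log\cN(\eps,\cF,L_p)$ and $\log\Nb(\eps,\cF,L_p)$ equal $\eps^{-\gamma(p)+o(1)}$ as $\eps\to0$, where $0<\gamma(p)<\infty$ and $\gamma(2)>2$. Then the equation $1/p+1/\gamma(p)=1$ has a unique solution $p_*\in(1,2)$, and
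\[
R_n(\cF)=n^{-(1-1/p_*)+o(1)}.
\]
\item Let $\cF\subset L_1$, $a\ge0$, $0\le b<1$, $p_*\equiv(1+a)/(1-b)$ and $1\le p_0<p_*<p_1\le2$. Suppose that
\[
\log\Nb(\eps,\cF,L_p)\le L\eps^{-p/(a+bp)}\qquad\text{for }\eps>0\text{ and }p\in\{p_0,p_1\}.
\]
Then $R_n(\cF)\lesssim n^{-(1-1/p_*)}$. If also $\log\cN(\eps,\cF,L_q)\ge L^{-1}\eps^{-q/(a+bq)}$ for some $q\in(p_0,p_1)$ and all $\eps\le1/L$, then $R_n(\cF)\asymp n^{-(1-1/p_*)}$.
\end{enumerate}
\end{theorem}

\begin{example}[Images with soft edges]
Let $P$ be uniform on $[0,1]^{d-1}\times[0,1]$. Let $\Sigma$ consist of the functions $g:[0,1]^{d-1}\to[1/4,3/4]$ in the unit H\"older ball of smoothness $s$. Its entropies in the uniform norm and in $L_1$ both have order $\eps^{-\kappa}$, where $\kappa=(d-1)/s$. For $\theta>0$ with $1+2\theta<\kappa<1/\theta$, consider
\[
\cF=\{(x,y)\mapsto(y-g(x))_+^\theta:g\in\Sigma\}.
\]
For $p>1/(1-\theta)$ and $u,u'\in[1/4,3/4]$, scaling gives
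\[
\int_0^1|(y-u)_+^\theta-(y-u')_+^\theta|^p\,dy\asymp|u-u'|^{1+\theta p}.
\]
Uniform brackets for $\Sigma$ thus give $L_p$ brackets for $\cF$, and $L_1$ packings of $\Sigma$ give $L_p$ packings of $\cF$ by Jensen's inequality. Both $L_p$ entropies of $\cF$ have order $\eps^{-\kappa p/(1+\theta p)}$. Theorem \ref{thm:exact}(2) applies with $a=1/\kappa$ and $b=\theta/\kappa$, since $p_*=(\kappa+1)/(\kappa-\theta)$ lies in $(1/(1-\theta),2)$. Hence $R_n(\cF)\asymp n^{-(1+\theta)/(1+\kappa)}$. For $\kappa=2$ and $\theta=1/4$, the two sides of \eqref{eq:gap} are $n^{-3/7}$ and $n^{-3/8}$, and the true order is $n^{-5/12}$.
\end{example}

\section{Rate optimality of global ERMs}\label{sec:erm}

By an LSE over a class $\cG$ we mean any estimator $\fh\in\cG$ whose residual sum of squares exceeds the infimum over $\cG$ by at most $1$. Exact minimizers are included.

\subsection{Least squares: a sufficient condition}

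\begin{theorem}\label{thm:lse}
Let $\alpha>0$, $1\le p\le2$ and $p<p_\alpha<q$. Let $\cF\subset L_\infty(1)$ satisfy \textup{(B$_p$)}. In \eqref{eq:model}, assume only that the pairs $(X_i,\xi_i)$ are i.i.d.\ with $\E[\xi_1|X_1]=0$ and $\E[|\xi_1|^q|X_1]\le L$. Then every LSE over $\cF$ satisfies
\[
\sup_{f_0\in\cF}\E_{f_0}\|\fh-f_0\|_2^2\lesssim n^{-1/(1+\alpha)}.
\]
\end{theorem}

The case $p=1$ contains the theorems on image and edge estimation in \cite[Theorems 3.1 and 3.4]{Han21}, and extends them to $\alpha=1$.

\subsection{Least squares: the converse}

Let the errors be standard Gaussian and independent of the covariates. The Gaussian complexity of $\cF$ is
\[
W_n(\cF)\equiv\E\sup_{f\in\cF}\Pn(\xi f),\qquad\text{where }\Pn(\xi f)\equiv\frac1n\sum_{i=1}^n\xi_if(X_i).
\]

\begin{theorem}\label{thm:perturb}
Let $\alpha>1$. Let $\cF\subset L_\infty(1)$ be convex and symmetric, and satisfy \textup{(B$_2$)} and \textup{(C)}.
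\begin{enumerate}
\item Every LSE over any $\cG\subset\cF$ satisfies $\sup_{f_0\in\cG}\E_{f_0}\|\fh-f_0\|_2^2\lesssim W_n(\cF)$.
\item For every $\eta\in(0,1)$ there is a convex symmetric class $\cG$ with $(1-\eta)\cF\subset\cG\subset\cF$ such that, for all large $n$, every LSE over $\cG$ satisfies
\[
\sup_{f_0\in\cG}\E_{f_0}\|\fh-f_0\|_2^2\asymp_\eta W_n(\cF).
\]
\end{enumerate}
\end{theorem}

All classes between $(1-\eta)\cF$ and $\cF$ have minimax risk of order $\sigma_n^2$, by (T6) in the Appendix. We say that the LSE is \emph{stably rate optimal} at $\cF$ if, for some $\eta\in(0,1)$ and every convex symmetric $\cG$ with $(1-\eta)\cF\subset\cG\subset\cF$, the LSEs over $\cG$ have worst-case risk $O(\sigma_n^2)$.

\begin{corollary}\label{cor:iff}
Let $\cF$ be as in Theorem \ref{thm:perturb}. The LSE is stably rate optimal at $\cF$ if and only if $R_n(\cF)=O(n^{-1/(1+\alpha)})$. In particular:
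\begin{enumerate}
\item it is sufficient that \textup{(B$_p$)} hold for some $p<p_\alpha$;
\item it is necessary that $\log\cN(\eps,\cF,L_p)=O(\eps^{-p\alpha})$ for every $p>p_\alpha$.
\end{enumerate}
Under the assumptions of Theorem \ref{thm:exact}\textup{(1)}, the risk in Theorem \ref{thm:perturb}\textup{(2)} is $n^{-(1-1/p_*)+o(1)}$.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:perturb}, stable optimality is equivalent to $W_n(\cF)=O(\sigma_n^2)$. Jensen's inequality gives $W_n\ge R_n/\sqrt{2\pi}$. For $0<\rho<1$, Lemma \ref{lem:multiplier} below shows that $R_n=O(n^{-\rho})$ implies $W_n=O(n^{-\rho})$. Now apply Theorems \ref{thm:main}, \ref{thm:necessary} and \ref{thm:exact}, together with \eqref{eq:sym}.
\end{proof}

\begin{remark}
Two limitations should be noted.
\begin{enumerate}
\item The converse concerns perturbations of $\cF$, and we do not claim it for $\cF$ itself. The Gaussian sequence model shows why. There the LSE over a hyperrectangle acts coordinatewise, and it is minimax up to a constant however large the Gaussian width is.
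\item Conditions (1) and (2) leave the endpoint $p=p_\alpha$ open. Bounded isotonic functions on $[0,1]^d$, $d\ge3$, lie at this endpoint by the entropy estimates of \cite{GW07}. For them the level set argument of \cite{Han21} gives $R_n=O(\sigma_n^2)$, which does not follow from Theorem \ref{thm:main} applied to the function class.
\end{enumerate}
\end{remark}

\subsection{H\"older regression with heavy-tailed covariates}

In this model both sides of the threshold occur, while the order of the $L_2$ entropy stays the same. Level sets are of no help here, since every closed set is the zero set of a function in the class.

\begin{proposition}\label{prop:holder}
Let $\cF$ be the unit ball of the H\"older space $C^s(\R^d)$. Let $P$ have a density of order $(1+|x|)^{-d-\tau}$, where $0<\tau<\min\{d,2s\}$. With Gaussian errors, the minimax risk has order $n^{-\tau/(\tau+d)}$. The LSE is stably rate optimal at $\cF$ if $s>\tau d/(\tau+d)$, and it is not if $s<\tau d/(\tau+d)$.
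\end{proposition}

Here $\alpha=d/\tau>1$. The proof shows that the condition (B$_1$) of \cite{Han21} fails whenever $s<\tau$.

\subsection{Bounded convex regression}

\begin{corollary}\label{cor:convex}
Let $d\ge3$, let $P$ have a bounded density on a bounded open convex set $\Omega\subset\R^d$, and let $\cF$ consist of the convex functions $\Omega\to[-1,1]$. If the errors are as in Theorem \ref{thm:lse} with $q>(d+1)/(d-1)$, then the worst-case risk of the LSE is $O(n^{-2/(d+1)})$.
\end{corollary}

\begin{proof}
By \cite[Theorem 1.5]{GW17}, (B$_p$) holds with $\alpha=(d-1)/2$ for every $p>d/(d-1)$. Since $d/(d-1)<p_\alpha=(d+1)/(d-1)\le2$, Theorem \ref{thm:lse} applies.
\end{proof}

For the uniform law on a ball, the $L_p$ entropy is at least of order $\eps^{-\max\{(d-1)p,\,d\}/2}$ \cite[Theorem 1.6]{GW17}. So (B$_1$) fails, and the rate is minimax for Gaussian errors. For $d\ge4$ this rate was obtained through level sets in \cite{KDR19}. For $d=3$, the corollary removes the logarithm from the bound $n^{-1/2}\log n$ of \cite{HW16}.

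\subsection{Density estimation}

For maximum likelihood, the counterpart of (B$_p$) is a condition on $p$th roots. It interpolates between bracketing in total variation and in Hellinger distance.

\begin{theorem}\label{thm:mle}
Let $\alpha>1$ and $1\le p<p_\alpha$. Let $\cF$ be a class of probability densities with respect to $\mu$ such that
\[
\log\Nb\big(\eps,\{f^{1/p}:f\in\cF\},L_p(\mu)\big)\le L\eps^{-p\alpha}\qquad\text{for all }\eps>0.
\]
Then any maximum likelihood estimator $\fh$ over $\cF$ satisfies
\[
\sup_{f_0\in\cF}\E_{f_0}\int\big(\fh^{\,1/2}-f_0^{1/2}\big)^2\,d\mu\lesssim n^{-1/(1+\alpha)}.
\]
\end{theorem}

\section{Proofs for Section \ref{sec:ep}}\label{sec:proof-ep}

The function $\psi$ is even, convex and $1$-Lipschitz, and
\[
\tfrac12\min\{x^2,|x|\}\le\psi(x)\le\min\{x^2,|x|\}.
\]
For $u>0$, the inequalities $\|f\|_{(t)}\le u$ and $P\psi(tf/u)\le t$ are equivalent. We record four consequences.
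\begin{itemize}
\item[(N1)] $\|f\|_{(t)}\le t^{1-1/p}\|f\|_p$ for $1\le p\le2$, because $\psi(x)\le|x|^p$.
\item[(N2)] If $\|f\|_{(t)}\le u$ and $a=u/t>0$, then
\[
Pf^2\ind_{|f|\le a}\le2a^2t,\qquad P|f|\ind_{|f|>a}\le2u,\qquad P(|f|>a)\le2t.
\]
\item[(N3)] If $P(|f|\ge h)\ge2t'$ and $t'\le t$, then $\|f\|_{(t)}\ge\|f\|_{(t')}\ge ht'$. This holds because $\psi(tx)/t$ is nondecreasing in $t$, and $\psi>1/2$ on $(1,\infty)$.
\item[(N4)] If $|f|\le2$, then $\|f\|_2^2\le\|f\|_{(t)}^2/t+2\|f\|_{(t)}$. This holds because $\psi(tf/u)\ge t^2f^2/(u^2+2tu)$.
\end{itemize}

\subsection{Proof of Theorem \ref{thm:twosided}}\label{sec:chain}

Put $K\equiv\lceil\log_2n\rceil$ and $t_k\equiv2^k/n$. Suppose that for each $0\le k\le K$ we are given a cover of $\cF$ by at most $\exp(2^k-1)$ brackets. Assign to every $f$ one bracket containing it at each level. Let $\cA_k$ be the partition of $\cF$ according to the brackets assigned at levels $0,\dots,k$. These partitions are nested, $|\cA_0|=1$, and $\log|\cA_k|\le2^{k+1}$. Let $\pi_kf$ be a fixed member of the cell of $\cA_k$ containing $f$. Let $\Delta_kf$ be the pointwise minimum of the functions $u-\ell$ over the brackets assigned to $f$ at levels $0,\dots,k$. It depends only on the cell, and
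\[
|f-\pi_kf|\le\Delta_kf,\qquad|\pi_{k+1}f-\pi_kf|\le\Delta_kf,\qquad\Delta_{k+1}f\le\Delta_kf.
\]

\begin{lemma}\label{lem:chain}
Let $0\le k_0\le K$. Suppose that $u_k>0$ and $\|\Delta_kf\|_{(t_k)}\le u_k$ for all $f$ and $k_0\le k\le K$, and put $a_k\equiv u_k/t_k$. Suppose also that either $k_0=0$, or $\Delta_{k_0}f\le a_{k_0}$ everywhere for all $f$. Then, with an absolute constant $C$,
\[
\E\sup_{f\in\cF}|\Sn(f-\pi_{k_0}f)|\le C\sum_{k=k_0}^Ku_k.
\]
\end{lemma}

\begin{proof}
Call a family of functions \emph{$k$-small} if it has at most $\exp(2^{k+2})$ members and each member is dominated in absolute value by some $\Delta_kf\,\ind_{\Delta_kf\le a_k}$. By (N2) and (T2), such a family satisfies
\begin{equation}\label{eq:small}
\E\max_g|\Sn g|+\E\max_g|(\Pn-P)g|\lesssim\sqrt{a_k^2t_k\cdot t_k}+a_kt_k=2u_k.
\end{equation}
Let $\tau=\tau_f(x)$ be the first $k\in\{k_0,\dots,K\}$ with $\Delta_kf(x)>a_k$, and let $\tau=K+1$ if there is none. The sets $\{\tau=k\}$ and $\{\tau>k\}$ depend only on the cell of $f$ in $\cA_k$. We have
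\begin{align*}
f-\pi_{k_0}f&=\sum_{k=k_0}^{K-1}(\pi_{k+1}f-\pi_kf)\ind_{\tau>k}\\
&\qquad+\sum_{k=k_0}^K(f-\pi_kf)\ind_{\tau=k}+(f-\pi_Kf)\ind_{\tau>K}.
\end{align*}
As $f$ varies, the $k$th terms of the first sum form a $k$-small family. They contribute $O(u_k)$.

In the second sum, $|\Sn\{(f-\pi_kf)\ind_{\tau=k}\}|\le\Pn g$ with $g=\Delta_kf\,\ind_{\tau=k}$, and $Pg\le2u_k$ by (N2). For $k>k_0$ these functions $g$ form a $(k-1)$-small family, since $\Delta_kf\le\Delta_{k-1}f\le a_{k-1}$ on $\{\tau=k\}$. The contribution is therefore $O(u_{k-1}+u_k)$. For $k=k_0$, either $g=0$ or there is only one function $g$, so the contribution is at most $2u_{k_0}$.

The last term is dominated by $g=\Delta_Kf\,\ind_{\tau>K}$. These functions form a $K$-small family, and $Pg\le(2a_K^2t_K)^{1/2}\le\sqrt2u_K$ because $t_K\ge1$. The contribution is $O(u_K)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:twosided}]
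Since $R_n(\cF)\le2\E\sup_f|\Sn(f-\pi_0f)|$, the upper bound follows from Lemma \ref{lem:chain} with $k_0=0$ and nearly optimal brackets.

For the lower bound, translate $\cF$ so that $0\in\cF$. Fix $m\ge1$ and a finite $R>R_n(\cF)$. With the constant $K_0$ of (T3), put
\[
t=m/n,\qquad u=(3+12K_0)R,\qquad a=u/t,\qquad\psi_a(x)=a\psi(x/a).
\]
The function $\psi_a$ is $1$-Lipschitz, and $\|h\|_{(t)}\le u$ is equivalent to $P\psi_a(h)\le u$. Consider the nonnegative random variables
\[
U=\E\Big[\sup_{f\in\cF}|\Sn f|\,\Big|\,X_1,\dots,X_n\Big],\qquad V=\sup_{f,g\in\cF}(P-\Pn)\psi_a(f-g).
\]
We have $\E U\le R$, and $\E V\le2R$ by symmetrization and contraction. Fix a sample for which $U+V\le3R$.

Apply (T3) to $T=\{(f(X_i))_{i\le n}:f\in\cF\}$ with $\delta=3K_0nR/\sqrt m$. It gives a partition of $\cF$ into at most $\exp(m)$ cells with the following property. If $f,g$ lie in the same cell, then on the sample $f-g=v+w$, where
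\[
\Pn|v|\le6K_0R,\qquad\Pn w^2\le4\delta^2/n=36K_0^2R^2/t.
\]
Since $\psi_a(v+w)\le|v|+w^2/a$, it follows that
\[
P\psi_a(f-g)\le3R+6K_0R+36K_0^2R^2/u\le u.
\]
Thus $e_m(\cF,\|\cdot\|_{(t)})\le u$. Let $R$ decrease to $R_n(\cF)$.
\end{proof}

Combining the lower bound with (N4), we obtain for $\cF\subset L_\infty(1)$ and $m\ge1$ that
\begin{equation}\label{eq:L2lower}
e_m(\cF,L_2)^2\lesssim\frac nm\,R_n(\cF)^2+R_n(\cF).
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof-main}

Put
\[
w_k\equiv2^{-k/\alpha},\qquad v_k\equiv\min\big\{(t_kw_k)^{1/2},\ t_k^{1-1/p}w_k^{1/p}\big\}.
\]
Let $k_0\equiv\lfloor\log_2\sigma^{-2\alpha}\rfloor$ and $k_1\equiv\lfloor\log_2(n\sigma_n^2)\rfloor$. Since $n\sigma_n^2=\sigma_n^{-2\alpha}$, we have $0\le k_0\le k_1\le K$. With $x_k=2^k/(n\sigma_n^2)$ we have $t_k=\sigma_n^2x_k$ and $w_k/t_k=x_k^{-p_\alpha}$. Therefore
\[
v_k=\sigma_n^2x_k^{1-p_\alpha/2}\quad(k\le k_1),\qquad v_k\asymp\sigma_n^2x_k^{1-p_\alpha/p}\quad(k\ge k_1).
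\]
The sum over $k_0\le k\le k_1$ has order $n^{-1/2}\sigma^{1-\alpha}$, $n^{-1/2}\log(en\sigma^4)$ or $\sigma_n^2$, according as $\alpha<1$, $\alpha=1$ or $\alpha>1$. The sum over $k_1\le k\le K$ has order $\sigma_n^2$, $\sigma_n^2\log(en)$ or $n^{-1/(p\alpha)}$, according as $p<p_\alpha$, $p=p_\alpha$ or $p>p_\alpha$. In all cases,
\begin{equation}\label{eq:sum}
\sum_{k=k_0}^Kv_k\asymp n^{-1/2}\Phi_n(\sigma).
\end{equation}

\begin{proof}[Proof of part \textup{(1)}]
At level $k$, use the brackets given by (B$_p$) with $L\eps^{-p\alpha}=2^{k-1}$, truncated to $[-1,1]$. There are at most $\exp(2^k-1)$ of them; for $k=0$ this holds because $e^{1/2}<2$. Form the partitions of Section \ref{sec:chain} for the class $\cF(\sigma)$. Then
\begin{equation}\label{eq:widths}
\Delta_kf\le2,\qquad P(\Delta_kf)^2\le2P(\Delta_kf)^p\lesssim w_k.
\end{equation}
By (N1), used with the exponents $2$ and $p$, we may take $u_k=C'v_k$ in Lemma \ref{lem:chain}, with a constant $C'\ge2$. Since $t_{k_0}\le w_{k_0}$, we have $a_{k_0}=C'(w_{k_0}/t_{k_0})^{1/2}\ge2$, so the lemma applies. The functions $\pi_{k_0}f$ lie in $\cF(\sigma)$, and $\sigma^2\le w_{k_0}$. Hence (T2) gives
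\[
\E\sup_f|\Sn\pi_{k_0}f|\lesssim\sigma\sqrt{t_{k_0}}+t_{k_0}\le2v_{k_0}.
\]
By \eqref{eq:sum},
\begin{equation}\label{eq:symbound}
\E\sup_{f\in\cF(\sigma)}|\Sn f|\lesssim n^{-1/2}\Phi_n(\sigma).
\end{equation}
Symmetrization finishes the proof.
\end{proof}

\begin{proof}[Proof of part \textup{(2)}]
For $k_0\le k\le K$, let $\mu_k=c\max\{t_k,w_k\}$, where $c=c(\alpha)\le1$ is so small that $\sum_k\mu_k\le1/2$. Take disjoint intervals $I_k\subset[0,1]$ of lengths $\mu_k$, and cut $I_k$ into $2^k$ equal cells. Let $h_k=\lambda\min\{1,w_k/t_k\}^{1/p}$ with a small constant $\lambda\in(0,1]$, so that $h_k^p\mu_k=c\lambda^pw_k$. Let $\cF$ consist of all functions that are constant on each cell, bounded by $h_k$ on $I_k$, and zero outside $\bigcup_kI_k$. For $f\in\cF$ we have $Pf^2\le P|f|^p\lesssim\lambda^p\sigma^2$. Thus $\cF=\cF(\sigma)$ if $\lambda$ is small.

To check (B$_p$), fix $j\in\mathbb Z$ and let $N=\lceil2^{2/\alpha}\rceil$. On each cell of $I_k$, divide the range $[-h_k,h_k]$ into $N^{(j-k)_+}$ equal parts. The logarithm of the number of resulting brackets is at most $\sum_{k\le j}2^k(j-k)\log N\lesssim2^j$. The $p$th power of their $L_p$ width is at most
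\[
(2\lambda)^p\sum_{k\in\mathbb Z}2^{-k/\alpha}N^{-(j-k)_+}\lesssim\lambda^p2^{-j/\alpha}.
\]
Hence $\log\Nb(\eps,\cF,L_p)\lesssim(\lambda/\eps)^{p\alpha}$ for all $\eps>0$. So (B$_p$) holds with $L=1$ if $\lambda=\lambda(\alpha,p)$ is small.

A cell $J\subset I_k$ has $c/n\le P(J)\le1/2$. The centered binomial variable $B=n(\Pn-P)(J)$ therefore has variance $s^2\ge nP(J)/2\ge c/2$, and $\E B^4\le3s^4+s^2\lesssim s^4$. H\"older's inequality gives $\E|B|\ge s^3/(\E B^4)^{1/2}\gtrsim s$. Consequently
\[
\E\sup_{f\in\cF}|(\Pn-P)f|=\sum_kh_k\sum_{J\subset I_k}\E|(\Pn-P)(J)|\gtrsim\sum_kh_k\sqrt{\mu_kt_k}\asymp\sum_kv_k.
\]
The claim follows from \eqref{eq:sum}.
\end{proof}

\begin{proof}[Proof of part \textup{(3)}]
Let $\sigma_n\le\delta\le\delta_0$, where $\delta_0=\delta_0(\alpha,L)$ is small, and let $m=\delta^{-2\alpha}/(2L)\ge1$. The hypothesis gives $e_m(\cF(\delta),L_2)\ge\delta/2$. By \eqref{eq:L2lower},
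\[
R_n(\cF(\delta))\gtrsim\min\{n^{-1/2}\delta^{1-\alpha},\delta^2\}=n^{-1/2}\delta^{1-\alpha}.
\]
By \eqref{eq:sym}, $\E\sup_{\cF(\delta)}|\Gn f|\ge c\delta^{1-\alpha}-\delta/2\gtrsim\delta^{1-\alpha}$. For $n$ so large that $\sigma_n\le\delta_0$, use this with $\delta=\sigma_n$ and with $\delta=\min\{\sigma,\delta_0\}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:necessary}}

Let $\rho=1/(1+\alpha)$, so that $1-\rho=\alpha\rho=1/p_\alpha$. Fix positive integers $J$ and $m_0,\dots,m_J$. For each $j$, apply the lower bound of Theorem \ref{thm:twosided} with $m=m_j$ and $n=2^jm_j$, and take the common refinement of the resulting partitions. It has at most $\exp(\sum_jm_j)$ cells. If $h$ is the difference of two members of one cell, then $\|h\|_{(2^{-j})}\le C(2^jm_j)^{-\rho}$ for all $j\le J$. By (N2),
\[
P(|h|>a_j)\le2^{1-j},\qquad\text{where }a_j=C2^{j/p_\alpha}m_j^{-\rho}.
\]
Splitting according to the first $j$ with $|h|\le a_j$, we obtain
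\begin{align}
P|h|^p&\le a_0^p+\sum_{j=1}^Ja_j^p\,P(|h|>a_{j-1})+2^pP(|h|>a_J)\notag\\
&\lesssim2^{-J}+\sum_{j=0}^J2^{j(p/p_\alpha-1)}m_j^{-p\rho}.\label{eq:layer}
\end{align}

If $p>p_\alpha$, choose $\zeta>0$ with $\zeta'\equiv p/p_\alpha-1-\zeta p\rho>0$, and let $m_j=\lceil2^{\alpha J-\zeta(J-j)}\rceil$. The $j$th term in \eqref{eq:layer} is at most $2^{-J}2^{-\zeta'(J-j)}$, and $\sum_jm_j\lesssim2^{\alpha J}$. Hence $\log\cN(C2^{-J/p},\cF,L_p)\lesssim2^{\alpha J}$.

If $p=p_\alpha$, then $p\rho=1/\alpha$. With $m_j=\lceil(J2^J)^\alpha\rceil$, the right side of \eqref{eq:layer} is again $O(2^{-J})$. Hence $\log\cN(C2^{-J/p},\cF,L_p)\lesssim J^{1+\alpha}2^{\alpha J}$.

In both cases, take the least $J\ge1$ with $C2^{-J/p}\le\eps$.\qed

\subsection{Proof of Theorem \ref{thm:exact}}

The next lemma uses three neighboring norms to find many functions that differ by about $h$ on sets of measure about $w$.

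\begin{lemma}\label{lem:three}
Let $s>0$, $q\ge1+s$, $m,M\ge1$ and $h,w>0$. Suppose that, for both signs,
\[
e_m(\cF,L_{q\pm s})^{q\pm s}<Mh^{q\pm s}w,\qquad\text{and that}\qquad e_{3m}(\cF,L_q)^q>M^{-1}h^qw.
\]
Then $R_n(\cF)\ge cM^{-1}(2M)^{-2(q+1)/s}hw$ for all $n\le m/w$, with an absolute constant $c>0$.
\end{lemma}

\begin{proof}
Fix $R>R_n(\cF)$. Take the common refinement of three partitions: the two given by the first hypothesis, and the one given by Theorem \ref{thm:twosided} for $\|\cdot\|_{(m/n)}$. It has at most $\exp(3m)$ cells. By the second hypothesis, some cell contains $f,g$ such that $z=|f-g|/h$ satisfies
\[
Pz^q>w/M,\qquad Pz^{q\pm s}\le Mw,\qquad\|f-g\|_{(m/n)}\le CR.
\]
Put $\delta=(2M)^{-2/s}$. Considering the cases $z<\delta$, $z>1/\delta$ and $\delta\le z\le1/\delta$, we see that
\[
z^q\le\delta^s(z^{q-s}+z^{q+s})+\delta^{-q}\ind_{z\ge\delta}.
\]
Integration gives $P(z\ge\delta)\ge2t'$, where $t'=\delta^qw/(4M)\le m/n$. By (N3), $CR\ge\delta ht'$. Let $R$ decrease to $R_n(\cF)$.
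\end{proof}

If $p=(1-\theta)p_0+\theta p_1$ with $0\le\theta\le1$, a common refinement and H\"older's inequality give
\begin{equation}\label{eq:interp}
e_{2m}(\cF,L_p)^p\le e_m(\cF,L_{p_0})^{(1-\theta)p_0}\,e_m(\cF,L_{p_1})^{\theta p_1}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:exact}\textup{(1)}]
Let $\beta(p)=p/\gamma(p)$. Both $e_m(\cF,L_p)^p$ and $\eb_m(\cF,L_p)^p$ equal $m^{-\beta(p)+o(1)}$. The function $\beta$ is concave by \eqref{eq:interp}, and nondecreasing because $\cF$ is bounded. It is therefore continuous on $(1,2]$. The function $\gamma$ is nondecreasing, so $1/p+1/\gamma(p)$ is strictly decreasing. This expression exceeds $1$ for $p$ near $1$, and it is below $1$ at $p=2$. So $p_*$ exists and is unique.

For any $\zeta>0$, Theorem \ref{thm:twosided} and (N1) with $p=p_*$ give
\[
R_n(\cF)\le C_\zeta\sum_{k=0}^K(2^k/n)^{1-1/p_*}\,2^{-k(1-1/p_*-\zeta)}\le C'_\zeta\,n^{-(1-1/p_*)+\zeta}.
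\]

For the lower bound, let $q\in(p_*,2)$ be a point at which $\beta$ is differentiable, with tangent line $p\mapsto a+bp$. We have $a\ge0$, because $\beta(p)/p$ is nonincreasing. Given $\zeta>0$, choose $s>0$ so small that $q\pm s\in[1,2]$ and
\[
\beta(q\pm s)\ge a+b(q\pm s)-\zeta s/2.
\]
For large $n$, the hypotheses of Lemma \ref{lem:three} hold with
\[
m=n^{1/(1+a)},\qquad h=m^{-b},\qquad w=m^{-a},\qquad M=m^{\zeta s}.
\]
Here $m/w=n$, and $s+2(q+1)\le7$. Thus $R_n(\cF)\ge c_s\,n^{-(a+b+7\zeta)/(1+a)}$. Since $q>p_*$, we have $a+bq=\beta(q)<q-1$, which is the same as $(a+b)/(1+a)<1-1/q$. Let $\zeta$ decrease to $0$. Then let $q$ decrease to $p_*$ through points of differentiability, which are dense by concavity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}\textup{(2)}]
For $p\in\{p_0,p_1\}$ and all $k\ge0$ we have $\eb_{2^k-1}(\cF,L_p)\lesssim2^{-k(b+a/p)}$. Put $y_k=2^kn^{-1/(1+a)}$. By Theorem \ref{thm:twosided} and (N1),
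\[
R_n(\cF)\lesssim n^{-(1-1/p_*)}\sum_k\min_{i=0,1}y_k^{(1+a)(1/p_*-1/p_i)}.
\]
The two exponents have opposite signs, so the sum is bounded.

For the lower bound, choose $s>0$ with $q\pm s\in[p_0,p_1]$. By \eqref{eq:interp}, for large $n$ the hypotheses of Lemma \ref{lem:three} hold with $m=n^{1/(1+a)}$, $h=m^{-b}$, $w=m^{-a}$ and a constant $M$. Hence $R_n(\cF)\gtrsim n^{-(a+b)/(1+a)}=n^{-(1-1/p_*)}$. This extends to all $n$, because $R_n$ is nonincreasing in $n$ by Jensen's inequality.
\end{proof}

\section{Proofs for Section \ref{sec:erm}}\label{sec:proof-erm}

\subsection{Proof of Theorem \ref{thm:lse}}

We need a version of the multiplier inequality of Han and Wellner \cite{HW19} in which the errors may depend on the covariates.

\begin{lemma}\label{lem:multiplier}
Let $(X_i,\xi_i)$ be i.i.d.\ with $\E[\xi_1|X_1]=0$ and $\Prob(|\xi_1|>u\,|\,X_1)\le T(u)\le1$ for $u>0$. Let $\varphi\ge0$ be concave on $[0,n]$, and suppose that $\E\sup_{h\in\cH}|\sum_{i\le k}\eps_ih(X_i)|\le\varphi(k)$ for $1\le k\le n$. Then
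\[
\E\sup_{h\in\cH}\Big|\sum_{i=1}^n\xi_ih(X_i)\Big|\le2\int_0^\infty\varphi(nT(u))\,du.
\]
\end{lemma}

\begin{proof}
By symmetrization and the identity $|\xi_i|=\int_0^\infty\ind_{|\xi_i|>u}\,du$, the left side is at most
\[
2\int_0^\infty\E\sup_h\Big|\sum_i\eps_i\ind_{|\xi_i|>u}h(X_i)\Big|\,du.
\]
Given the covariates, $I\mapsto\E_\eps\sup_h|\sum_{i\in I}\eps_ih(X_i)|$ increases with the set $I$, by Jensen's inequality. We may therefore replace the indicators by i.i.d.\ Bernoulli variables of mean $T(u)$ that are independent of the covariates. The integrand is then at most $\E\varphi(B)$, where $B$ is binomial with parameters $n$ and $T(u)$. Concavity finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lse}]
The class $\cH=(\cF-f_0)/2\subset L_\infty(1)$ satisfies (B$_p$). For $\sigma\ge\sigma_n$, let $\cH_\sigma=\{h\in\cH:\|h\|_2<\sigma\}$. Let $\omega(\sigma)=1$ if $\alpha>1$, and $\omega(\sigma)=\sigma/\sigma_n$ if $\alpha\le1$. For $k\le n$, apply \eqref{eq:symbound} with sample size $k$ and radius $\delta=\min\{1,\max\{\sigma,\sigma_k\}\}$. If $\alpha>1$, then $\sqrt k\,\Phi_k(\delta)=k\sigma_k^2$. If $\alpha\le1$, then $\sqrt k\,\Phi_k(\delta)\lesssim k\sigma_k^2\cdot\delta/\sigma_k$, and $\delta/\sigma_k\le\sigma/\sigma_n$. In both cases,
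\[
\E\sup_{h\in\cH_\sigma}\Big|\sum_{i\le k}\eps_ih(X_i)\Big|\lesssim\omega(\sigma)k^{1/p_\alpha}.
\]
Use Lemma \ref{lem:multiplier} with $T(u)=\min\{1,Lu^{-q}\}$. The integral converges because $q>p_\alpha$. Treating $h^2$ by symmetrization and contraction, we find that
\[
Z(\sigma)\equiv\sup_{h\in\cH_\sigma}\big|\Pn(\xi h)-(\Pn-P)h^2\big|\qquad\text{satisfies}\qquad\E Z(\sigma)\lesssim\omega(\sigma)\sigma_n^2.
\]
Let $\widehat h=(\fh-f_0)/2$. Comparing the residual sums of squares of $\fh$ and $f_0$ gives
\begin{equation}\label{eq:basic}
\|\widehat h\|_2^2\le\Pn(\xi\widehat h)-(\Pn-P)\widehat h^2+1/(4n).
\end{equation}
If $\alpha>1$, the right side is at most $Z(2)+\sigma_n^2$, and we are done.

If $\alpha\le1$, then $q>2$. By (T4) and the inequality $1-1/q\ge1/(1+\alpha)$,
\[
(\E Z(\sigma)^q)^{1/q}\lesssim\sigma\sigma_n+n^{1/q-1}\lesssim\sigma\sigma_n.
\]
For $j\ge1$, \eqref{eq:basic} shows that the event $2^{j-1}\sigma_n\le\|\widehat h\|_2<2^j\sigma_n$ implies $Z(2^j\sigma_n)\ge4^j\sigma_n^2/8$. Its probability is therefore $O(2^{-jq})$. Hence $\E\|\widehat h\|_2^2\lesssim\sigma_n^2\sum_{j\ge0}2^{j(2-q)}\lesssim\sigma_n^2$.
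\end{proof}

\subsection{Proof of Theorem \ref{thm:perturb}}

Write $W_n=W_n(\cF)$. By Jensen's inequality, $W_n$ is nonincreasing and $W_n\gtrsim R_n(\cF)$. Condition (C) and \eqref{eq:L2lower} with $m=n\sigma_n^2$ give $R_n(\cF)\gtrsim\sigma_n^2$. In the other direction we use \eqref{eq:symbound} with $p=2$, and Lemma \ref{lem:multiplier}. Altogether,
\begin{equation}\label{eq:W}
\sigma_n^2\lesssim R_n(\cF)\lesssim W_n\lesssim n^{-1/(2\alpha)}.
\end{equation}
Inequality \eqref{eq:basic} holds for the LSE over any subclass containing $f_0$. With symmetrization and contraction, it bounds the risk by a multiple of $W_n+R_n(\cF)+1/n$. This proves part (1).

For part (2), we first show that the noise can be fitted almost optimally by functions of very small norm. We then find, at each scale $r$, a direction in which $\cF$ has width of order $r$ and which these functions hardly use. The class $\cG$ charges a price for using these directions. When $f_0$ points in one of them, the LSE does better by moving away from $f_0$.

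\begin{lemma}\label{lem:local}
For each $n$ there are a finite set $\cH_n\subset\cF$ and a function $D_n$ such that $|h|\le D_n$ for all $h\in\cH_n$, $\|D_n\|_2\lesssim\sigma_n$, and $W_n(\cH_n)\ge W_n-C\sigma_n^2$.
\end{lemma}

\begin{proof}
Form the partitions $\cA_k$ of a countable pointwise dense subclass of $\cF$, with the brackets and notation of Section \ref{sec:proof-main} for $p=2$. Thus \eqref{eq:widths} holds. For $|g|\le2$ and $0\le\theta\le1$,
\[
\E e^{\theta\xi_1g(X_1)}=Pe^{\theta^2g^2/2}\le\exp(C\theta^2Pg^2).
\]
For $k<k_1$, take $\theta=(t_k/w_k)^{1/2}\le1$. Bounding the maximum by a sum of exponentials gives
\[
\E\sup_f\Pn\{\xi(\pi_{k+1}f-\pi_kf)\}\le\frac{2^{k+2}+Cn\theta^2w_k}{n\theta}\lesssim(t_kw_k)^{1/2}.
\]
As $\alpha>1$, these terms add up to $O(\sigma_n^2)$. Also $\E\Pn(\xi\,\pi_0f)=0$. Hence
\[
W_n\le\E\max_{A\in\cA_{k_1}}Z_A+C\sigma_n^2,\qquad\text{where }Z_A=\sup_{f\in A}\Pn\{\xi(f-\pi_{k_1}f)\}.
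\]
Note that $\E Z_A=W_n(A)$.

We control $Z_A-\E Z_A$ by Yurinskii's martingale argument \cite{Yur76}. Let $\Delta_A$ be the common value of $\Delta_{k_1}f$ on $A$, so that $\Delta_A\le2$ and $P\Delta_A^2\lesssim\sigma_n^2$. Deleting the $i$th summand changes $nZ_A$ by at most $F_i=|\xi_i|\Delta_A(X_i)$. The Doob martingale differences $d_i$ of $nZ_A$ therefore satisfy $|d_i|\le F_i+\E F_i$. It follows that
\[
\E\big[e^{d_i}\,\big|\,(X_l,\xi_l)_{l<i}\big]\le1+\E\big[(F_1+\E F_1)^2e^{2|\xi_1|+2}\big]\le1+C\sigma_n^2.
\]
Thus $\E\exp\{n(Z_A-\E Z_A)\}\le\exp(Cn\sigma_n^2)$. Since $\log|\cA_{k_1}|\le2n\sigma_n^2$, we get $\E\max_A(Z_A-\E Z_A)\lesssim\sigma_n^2$. So some cell $A$ has $W_n(A)\ge W_n-C\sigma_n^2$.

By convexity and symmetry, $(A-A)/2\subset\cF$. This countable class has envelope $D_n=\Delta_A$ and Gaussian complexity $W_n(A)$. By monotone convergence, a large enough finite subset of it will serve as $\cH_n$.
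\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:perturb}\textup{(2)}]
\textbf{Step 1: functions that fit the noise.}
Fix an integer $\ell>8(\alpha+1)/(\alpha-1)$, and let $N_j=j^\ell$. Let $h_j$ be the random element of $\cH_{N_j}$ that maximizes $\Prob_{N_j}(\xi h)$, with ties broken by a fixed order. It is independent of the pairs $(X_i,\xi_i)$ with $i>N_j$. So, for $N_j\le n<N_{j+1}$ and $n\to\infty$,
\begin{equation}\label{eq:fit}
\E\Pn(\xi h_j)=\frac{N_j}n\,W_{N_j}(\cH_{N_j})\ge(1-o(1))W_n-C\sigma_n^2.
\end{equation}
Let $\mu=\sum_i\mu_i\delta_{g_i}$ be the mixture of the laws of the $h_j$ with weights $6/(\pi^2j^2)$. It is a discrete probability measure on $\cF$. Define
\[
\cE=\Big\{\sum_iz_i\sqrt{\mu_i}\,g_i:\ \sum_iz_i^2\le1\Big\}\subset L_2.
\]
This set is convex and symmetric, and $\sup_{g\in\cE}\langle\phi,g\rangle=(\int\langle\phi,g\rangle^2\,d\mu(g))^{1/2}$. The isonormal Gaussian process has expected supremum at most $(\sum_i\mu_i\|g_i\|_2^2)^{1/2}\le1$ on $\cE$. By (T5),
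\begin{equation}\label{eq:ellipsoid}
\log\cN(\eps,\cE,L_2)\lesssim\eps^{-2}.
\end{equation}

\textbf{Step 2: one direction at each scale.}
Fix $\lambda\in(0,1)$ with $4L^2(6\lambda)^{2\alpha}\le1$. For $r>0$, put
\[
\mathcal K_r=\lambda\cF+r^{-(\alpha-1)/2}\cE.
\]
We claim that for all small $r$, some $f_r\in\cF(r/\lambda)$ has $L_2$ distance at least $r$ from $\mathcal K_r$.

Suppose that there is no such $f_r$. Cover each of the two summands of $\mathcal K_r$ by balls of radius $r$. By (B$_2$) and \eqref{eq:ellipsoid},
\[
\log\cN(3r,\cF(r/\lambda),L_2)\le L(\lambda/r)^{2\alpha}+Cr^{-1-\alpha}.
\]
By (B$_2$) again, $\cF$ splits into at most $\exp\{L(\lambda/r)^{2\alpha}\}$ cells of diameter at most $r/\lambda$. Since $(\cF-\cF)/2\subset\cF$, each cell lies in a translate of $2\cF(r/\lambda)$. Therefore
\[
\log\cN(6r,\cF,L_2)\le2L(\lambda/r)^{2\alpha}+Cr^{-1-\alpha}\le(2L)^{-1}(6r)^{-2\alpha}+Cr^{-1-\alpha}.
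\]
As $1+\alpha<2\alpha$, this contradicts (C) for small $r$. The claim follows.

Projecting $f_r$ onto the closure of $\mathcal K_r$ gives a unit vector $\phi_r\in L_2$ with
\[
\frac r\lambda\ge\langle\phi_r,f_r\rangle\ge r+\lambda\sup_{f\in\cF}|\langle\phi_r,f\rangle|+r^{-(\alpha-1)/2}\Big(\int\langle\phi_r,g\rangle^2\,d\mu(g)\Big)^{1/2}.
\]
In particular,
\begin{equation}\label{eq:phi}
\langle\phi_r,f_r\rangle\ge r,\qquad\sup_{f\in\cF}|\langle\phi_r,f\rangle|\le r/\lambda^2,\qquad\E\langle\phi_r,h_j\rangle^2\lesssim j^2r^{1+\alpha}.
\end{equation}

\textbf{Step 3: the class $\cG$.}
From now on, $r$ ranges over the integer powers of $2$ that are small enough for Step 2. Define
\[
\nu(f)=\eta\lambda^2\sup_r\frac{|\langle\phi_r,f\rangle|}r,\qquad\cG=\{f\in\cF:\ f\in(1-\nu(f))\cF\}.
\]
The function $\nu$ is a seminorm on the span of $\cF$, and $\nu\le\eta$ on $\cF$ by \eqref{eq:phi}. Since $\cF$ and $\nu$ are convex and $0\in\cF$, the class $\cG$ is convex. It is symmetric, and $(1-\eta)\cF\subset\cG\subset\cF$. Moreover, $(1-\nu(h))h\in\cG$ for every $h\in\cF$.

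We have $\|h_j\|_2\lesssim\sigma_{N_j}$. Together with \eqref{eq:phi}, this gives
\begin{equation}\label{eq:nu}
\E\nu(h_j)^2\lesssim\sum_r\min\big\{\sigma_{N_j}^2r^{-2},\ j^2r^{\alpha-1}\big\}\lesssim\sigma_{N_j}+j^2\sigma_{N_j}^{(\alpha-1)/2}\longrightarrow0.
\end{equation}
Here we split the sum at $r=\sigma_{N_j}^{1/2}$, and used the choice of $\ell$.

\textbf{Step 4: the risk.}
Let $C_1$ be a large constant, fixed below. For those $n$ with $W_n\le C_1\sigma_n^2$, the required lower bound follows from the minimax bound (T6) for $(1-\eta)\cF$. So assume that $n$ is large and $W_n>C_1\sigma_n^2$, and let $N_j\le n<N_{j+1}$.

Put $\nu_0=\eta(1-\eta)\lambda^2/2$. Since $W_n\to0$, we can choose $r$ with
\[
\nu_0W_n/128<r^2/\lambda^2\le\nu_0W_n/32.
\]
Let the true function be $f_0=(1-\eta)f_r\in\cG$, and put $Z=\sup_{f\in\cF}\Pn(\xi f)\ge0$. We have $\E Z=W_n$. The Efron--Stein inequality gives $\operatorname{Var}Z\le2/n$, which is $o(W_n^2)$ by \eqref{eq:W} and $\alpha>1$.

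Compare the LSE $\fh$ over $\cG$ with $g=(1-\nu(h_j))h_j\in\cG$. Expanding the residual sums of squares and dropping $\Pn(\fh-f_0)^2\ge0$, we get
\[
\Pn(\xi\fh)\ge\Pn(\xi g)-\tfrac12\Pn(g-f_0)^2-\tfrac1{2n}.
\]
The definition of $\cG$ gives $\Pn(\xi\fh)\le(1-\nu(\fh))Z$. Also $\Pn(\xi g)\ge\Pn(\xi h_j)-\nu(h_j)Z$ and $|g|\le D_{N_j}$. Therefore
\[
\nu(\fh)Z\le Z-\Pn(\xi h_j)+\nu(h_j)Z+\Pn D_{N_j}^2+\Pn f_0^2+\tfrac1{2n}.
\]
Take expectations, and use \eqref{eq:fit}, \eqref{eq:nu} and the Cauchy--Schwarz inequality. With a constant $C_2$ that does not depend on $C_1$,
\[
\E[\nu(\fh)Z]\le o(W_n)+C_2\sigma_n^2+r^2/\lambda^2.
\]
Set $C_1=64C_2/\nu_0$. The right side is then at most $\nu_0W_n/16$ for large $n$. Markov's inequality gives
\[
\Prob\big(\nu(\fh)\ge\nu_0,\ Z\ge W_n/2\big)\le1/8,
\]
and Chebyshev's inequality gives $\Prob(Z<W_n/2)\to0$. So $\nu(\fh)<\nu_0$ with probability at least $1/2$. On this event $\langle\phi_r,\fh\rangle<(1-\eta)r/2$, whereas $\langle\phi_r,f_0\rangle\ge(1-\eta)r$. Hence
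\[
\E_{f_0}\|\fh-f_0\|_2^2\ge(1-\eta)^2r^2/8\gtrsim_\eta W_n.
\]
The matching upper bound is part (1).
\end{proof}

\subsection{Proof of Proposition \ref{prop:holder}}

Let $\alpha=d/\tau$. We first show that (B$_p$) holds for every $p\ge1$ with $p>\tau/s$. Choose $\theta\in(\tau/p,s)$ and an integer $J\ge1$. Let $Q_j=[-2^j,2^j]^d$ for $j\ge0$, and $Q_{-1}=\emptyset$. Then $P(Q_j^c)\lesssim2^{-j\tau}$. For $\delta\le1$, the $\delta$-entropy of $\cF$ in the uniform norm on $Q_j$ is $O(2^{jd}\delta^{-d/s})$ \cite[Theorem 2.7.1]{vdVW96}. For $0\le j\le J$, use brackets of uniform width $2^{-\theta(J-j)}$ on $Q_j\setminus Q_{j-1}$. Outside $Q_J$, use the bracket $[-1,1]$. Up to constants, the logarithm of the number of brackets and the $p$th power of their $L_p$ width are at most
\[
\sum_{j\le J}2^{jd}2^{(J-j)\theta d/s}\lesssim2^{Jd}\qquad\text{and}\qquad\sum_{j\le J}2^{-j\tau}2^{-\theta p(J-j)}\lesssim2^{-J\tau},
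\]
respectively. This proves (B$_p$). In particular, (B$_2$) holds.

Next, place disjoint bumps of fixed height in the unit cubes of $Q_J\setminus Q_{J-1}$. There are of order $2^{Jd}$ such cubes, each of mass of order $2^{-J(d+\tau)}$. The Varshamov--Gilbert bound gives $\log\cN(c2^{-J\tau/2},\cF,L_2)\gtrsim2^{Jd}$ for large $J$, which is (C). The minimax rate follows from (T6). The same construction with bumps of width $\delta$ and height $c\delta^s$ in $[0,1]^d$ gives
\begin{equation}\label{eq:holderlower}
\log\cN(\eps,\cF,L_p)\gtrsim\eps^{-d/s}\qquad\text{for every }p\ge1\text{ and small }\eps.
\end{equation}
In particular, (B$_1$) fails if $s<\tau$.

If $s>\tau d/(\tau+d)$, then $\tau/s<p_\alpha$, and Corollary \ref{cor:iff}(1) applies. If $s<\tau d/(\tau+d)$, choose $p\in(p_\alpha,\tau/s)$. Then $d/s>p\alpha$, so \eqref{eq:holderlower} violates the condition in Corollary \ref{cor:iff}(2).\qed

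\subsection{Proof of Theorem \ref{thm:mle}}

Let $P$ have density $f_0$, and put $m_f=\log\{(f+f_0)/(2f_0)\}$ on $\{f_0>0\}$. These functions lie in $L_1(P)$. We use the standard reduction of \cite{BM93}. By concavity of the logarithm, $\Pn m_{\fh}\ge0$. The Kullback--Leibler divergence dominates the squared $L_2(\mu)$ distance between root densities, so
\[
-Pm_f\ge\int\Big\{\Big(\frac{f+f_0}2\Big)^{1/2}-f_0^{1/2}\Big\}^2d\mu\ge\frac1{16}\int(f^{1/2}-f_0^{1/2})^2\,d\mu.
\]
By symmetrization, the risk is at most $16R_n(\{m_f:f\in\cF\})$.

A bracket $[\ell^{1/p},u^{1/p}]$ for $f^{1/p}$, with $0\le\ell\le u$, gives a bracket for $m_f$ whose ends differ by $\Delta=\log\{(u+f_0)/(\ell+f_0)\}$. Let $r\ge p$. From $\log x\le r(x^{1/r}-1)$ and the concavity of $x^{1/r}$ and $x^{p/r}$,
\[
\Delta\le r\,\frac{u^{1/r}-\ell^{1/r}}{f_0^{1/r}}\le r\,\frac{(u^{1/p}-\ell^{1/p})^{p/r}}{f_0^{1/r}}.
\]
Hence $P\Delta^r\le r^r\int(u^{1/p}-\ell^{1/p})^p\,d\mu$. It follows that $\log\Nb(\eps,\{m_f\},L_r)\lesssim\eps^{-r\alpha}$ for $r=p$ and $r=2$, uniformly in $f_0$. Apply Theorem \ref{thm:exact}(2) with $a=1/\alpha$, $b=0$, $p_0=p$ and $p_1=2$.\qed

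\appendix
\section{Tools from the literature}

\begin{itemize}
\item[(T1)] \emph{Symmetrization and contraction} \cite[Section 2.3]{vdVW96}, \cite[Theorem 4.12]{LT91}. We have $\E\sup_f\pm(\Pn-P)f\le2\E\sup_f\Sn f$, and the same inequality with absolute values on both sides. Conversely, $\E\sup_f|\Sn(f-Pf)|\le2\E\sup_f|(\Pn-P)f|$. If $\chi$ is $1$-Lipschitz and $\chi(0)=0$, then $\E\sup_f\Sn\chi(f)\le\E\sup_f\Sn f$ and $\E\sup_f|\Sn\chi(f)|\le2\E\sup_f|\Sn f|$.

\item[(T2)] \emph{Bernstein's maximal inequality} \cite[Lemmas 2.2.9 and 2.2.10]{vdVW96}. For a family of $N$ functions $g$ with $|g|\le a$ and $Pg^2\le v$,
\[
\E\max_g|\Sn g|+\E\max_g|(\Pn-P)g|\lesssim\sqrt{\frac{v\log(2N)}n}+\frac{a\log(2N)}n.
\]

\item[(T3)] \emph{Talagrand's minoration} \cite[Theorem 4.15]{LT91}. There is an absolute constant $K_0$ with the following property. Let $T\subset\R^n$ and $\E\sup_{x\in T}|\sum_i\eps_ix_i|\le\rho$. For every $\delta>0$, the set $T$ is covered by at most $\exp(K_0^2\rho^2/\delta^2)$ translates of $K_0\rho B_1+\delta B_2$. Here $B_1$ and $B_2$ are the unit balls of $\ell_1^n$ and $\ell_2^n$.

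\item[(T4)] \emph{Hoffmann-J\o rgensen's inequality} \cite[Theorem 6.20]{LT91}. For independent centered processes $U_i$, the supremum norm $\|\cdot\|$, and $q>1$,
\[
\Big(\E\Big\|\sum_iU_i\Big\|^q\Big)^{1/q}\lesssim_q\E\Big\|\sum_iU_i\Big\|+\big(\E\max_i\|U_i\|^q\big)^{1/q}.
\]

\item[(T5)] \emph{Sudakov's minoration} \cite[Theorem 3.18]{LT91}. If $G$ is the isonormal Gaussian process on $L_2$ and $T\subset L_2$, then $\eps\sqrt{\log\cN(\eps,T,L_2)}\lesssim\E\sup_{f\in T}G(f)$ for all $\eps>0$.

\item[(T6)] \emph{Minimax rates} \cite{YB99}. If $\cF\subset L_\infty(1)$ and $\log\cN(\eps,\cF,L_2)\asymp\eps^{-2\alpha}$ as $\eps\to0$, then in the Gaussian model \eqref{eq:model},
\[
\inf_{\widetilde f_n}\sup_{f_0\in\cF}\E_{f_0}\|\widetilde f_n-f_0\|_2^2\asymp n^{-1/(1+\alpha)}.
\]
\end{itemize}

\end{document}
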